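# Adversarial Transitions with Bandit Feedback

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine, up to logarithmic factors, the minimax regret of a Markov decision process whose transitions are chosen by an adversary, when the learner follows one trajectory and sees nothing else. With $A$ actions, mixing time $\tau$ and $N$ comparison policies, the regret is $\min\{N^{1/3}T^{2/3},\,T^{\alpha}(\ln N)^{1-\alpha}\}$, where $\alpha=1-1/(3+\tau\ln A)$. The lower bound holds even for a fixed, known loss function. Its main step shows that a rapidly mixing environment can charge the learner for contradicting an action that the environment has long forgotten. In contrast, if each transition kernel is revealed after its round, $\sqrt T$ regret is attainable from bandit losses.

## 1 Introduction

Most of the theory of reinforcement learning assumes that the environment responds to actions in the same way at all times. This assumption fails when other agents act on the system, or when the state omits variables that drift. Online learning offers an alternative, in which the dynamics are arbitrary and the agent competes with the best policy in hindsight.

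Some restriction is needed, since otherwise one early mistake can be irreversible. The usual restriction is uniform mixing, which says that the effect of the current state fades geometrically. Under this condition, Abbasi-Yadkori et al. [1] obtained regret $O(\sqrt{T\ln N})$ against $N$ policies, with both losses and transitions adversarial.

Their algorithm is shown the entire loss function and transition kernel after every round. An agent normally sees only the states it visits and the losses it pays. To our knowledge, the optimal regret under this feedback has remained open. This paper determines it.

### 1.1 Our Results

At round $t$ the learner observes a state $s_t$, takes one of $A$ actions $a_t$, pays $\ell_t(s_t,a_t)\in[0,1]$, and moves to
$$s_{t+1}\sim P_t(\cdot\mid s_t,a_t).$$
An adversary fixes the losses and kernels in advance, subject to mixing time $\tau$. Given a class $\Pi$ of at most $N$ policies, define
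$$\mathrm{Regret}=\mathbb E\sum_{t=1}^T\ell_t(s_t,a_t)-\min_{\pi\in\Pi}\mathbb E\sum_{t=1}^T\ell_t(s^\pi_t,a^\pi_t),$$
where $(s_t^\pi,a_t^\pi)$ is the trajectory that $\pi$ would have generated. We treat $A$ and $\tau$ as constants and write
$$\zeta=\tau\ln A,\qquad \alpha=\frac{\zeta+2}{\zeta+3},\qquad \Phi(T,N)=\min\left\{N^{1/3}T^{2/3},\ T^\alpha(\ln N)^{1-\alpha}\right\}.$$

**Theorem 1.1 (Informal Statement).** *When the transitions are **hidden**, the minimax regret over classes of $N$ policies is $\widetilde\Theta(\Phi(T,N))$. The upper bound uses bandit losses and does not depend on the number of states. The lower bound holds for a loss function that is known and never changes.*

The mixing time therefore enters the exponent of $T$. Against all deterministic policies on $S$ states, with $\ln T\lesssim S\le T$, the rate is $\widetilde\Theta(T^\alpha S^{1-\alpha})$. Moreover, for $N\le T^{\zeta/(\zeta+3)}$, treating the policies as unrelated arms is optimal up to logarithms, even with two actions.

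The difficulty comes from hiding the transitions, and not from hiding the losses.

**Theorem 1.2 (Informal Statement).** *When each kernel is **revealed** after its round, bandit losses suffice for regret $\widetilde O(\sqrt{\tau SAT\ln N})$.*

**Techniques.** The upper bound in Theorem 1.1 is elementary. A burst of $m\approx\tau\ln(1/\varepsilon)$ random actions evaluates every policy with bias $\varepsilon$ and variance $A^m\approx\varepsilon^{-\zeta}$. Spending an $\varepsilon$ fraction of the time on bursts leads to $\varepsilon^{\zeta+3}\approx\ln N/T$.

For the lower bound we embed a bandit problem with switching costs among $A^m$ policies. The obstacle is that a policy takes $m$ actions to identify, and the environment remembers that far back only with probability about $\varepsilon$. A learner that changes its action at a state only after a long absence from that state seems safe from any charge.

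We show that it can be charged $1/\mathrm{poly}(m)$. The environment repeats a question for a secret number of rounds, and once more if the answer equals a secret action $\theta$. Much later it asks again and penalizes the answer $\theta$. A fixed policy gives that answer with probability exactly $1/A$. Now consider a learner that keeps its answer after long runs and changes it after short ones. Its behavior changes at some run length, and at that length its answer is correlated with $\theta$. The learner itself carries the information across the gap.

**Paper outline.** Section 2 fixes the model and quotes two known results. Section 3 constructs and analyzes the charging mechanism, and Section 4 derives the lower bound. Sections 5 and 6 give the algorithms for revealed and hidden transitions.

### 1.2 Related Work

**Fixed transitions.** Online MDPs under uniform mixing were introduced in [6] and studied with bandit losses in [15], in both cases with a known kernel. The episodic problem with a fixed unknown kernel was treated in [9], and its minimax rate was recently found in [12, 20].

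**Adversarial transitions.** The closest work is [1], which needs full information. The bounds of [10, 19] grow with the amount by which the kernels vary, and are linear in $T$ for arbitrary sequences. In the episodic model, adversarial transitions force regret exponential in the episode length [13, 17], and [16] treats all four feedback structures there. Those lower bounds use environments that remember a whole episode, while resets let the learner change policy for free. Neither feature is present here. We borrow from this line the idea of hiding information by randomly relabeling states.

**Switching costs and memory.** Mini-batching [2] gives regret $\widetilde O(N^{1/3}T^{2/3})$ in our model, which is vacuous for large classes. Our lower bound invokes the hard instance of [4] for bandits with switching costs. The secret run length in our construction resembles the secret decisive round in protocols for coordinated attack [18] and fair coin tossing [14].

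**Off-policy evaluation.** Importance weighting over a truncated history was analyzed by Hu and Wager [8] for partially observed MDPs. For data from a given logging policy, they prove a minimax estimation error of the form $T^{-1/(\zeta+2)}$. We use the same kind of estimator. Our lower bound shows that the regret of a learner choosing its own actions has $\zeta+3$ in place of $\zeta+2$.

## 2 Preliminaries

**Uniformly mixing MDPs.** The state space has $S$ elements, the action set $\mathcal A$ has $A\ge2$ elements, and the initial state is fixed. A policy $\pi$ maps states to distributions over actions, and $P_t^\pi$ is the state transition matrix it induces at round $t$. Put $\gamma=e^{-1/\tau}$. As in [1], we assume that
$$\|(d-d')P_t^\pi\|_1\le\gamma\|d-d'\|_1$$
for all rounds $t$, all policies $\pi$ and all state distributions $d,d'$. A sufficient condition is that, for some distributions $\nu_t$,
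$$P_t(\cdot\mid s,a)\ge(1-\gamma)\nu_t\quad\text{for all }s,a. \tag{2.1}$$

Let $f_t(\pi)=\mathbb E\,\ell_t(s_t^\pi,a_t^\pi)$. The learner knows $T$, $\tau$ and $\Pi$. The positive constants $c,C,T_0$ depend only on $A$ and $\tau$, and $c,C$ may change between lines.

The first fact below is immediate from mixing.

**Fact 2.1.** *If $\pi$ is followed from round $t$ on, starting in any state, the expected loss at round $t+k$ is within $\gamma^k$ of $f_{t+k}(\pi)$.*

**Exponential weights.** We use the standard inequality behind Exp3 [3].

**Fact 2.2.** *Let $\hat g_1,\hat g_2,\dots$ be nonnegative functions on $\Pi$, and let $p_e\propto\exp(-\eta\sum_{j<e}\hat g_j)$. For every $\pi\in\Pi$,*
$$\sum_e\big(\langle p_e,\hat g_e\rangle-\hat g_e(\pi)\big)\le\frac{\ln N}\eta+\frac\eta2\sum_e\langle p_e,\hat g_e^2\rangle .$$

**Bandits with switching costs.** We need the main lower bound of [4], together with the form of its hard instance.

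**Fact 2.3.** *There is an absolute constant $c_0>0$ with the following property. For $k\ge2$ arms and $n\ge\max\{k,6\}$ rounds, there are a random arm $v^\star$ and random losses*
$$g_j(v)=b_j-\delta_j\mathbf 1\{v=v^\star\}\in[0,1],\qquad 0\le\delta_j\le(k/n)^{1/3},$$
*such that any player who picks arms $X_j$ and observes only $g_j(X_j)$ has*
$$\mathbb E\Big[\sum_{j=1}^n\delta_j\mathbf 1\{X_j\ne v^\star\}+1+\sum_{j=2}^n\mathbf 1\{X_j\ne X_{j-1}\}\Big]\ge\frac{c_0k^{1/3}n^{2/3}}{\ln n}.$$

## 3 A Game that Enforces Commitment

The lower bound rests on an auxiliary game, which we later realize as an MDP. In each round the learner sees a *label* in $[m]$, takes an action, and then sees a *bit*, which is its loss. For $v\in\mathcal A^m$, let $\pi_v$ be the strategy that answers label $i$ with $v(i)$. At the start, $v^\star$ and $g_1,\dots,g_n$ are drawn from Fact 2.3 with arm set $\mathcal A^m$. Put $\kappa=\gamma/2$.

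**Frames.** The game has $n+1$ frames. Each frame consists of $4m$ rounds, in the order
$$\mathrm{in}_1,\mathrm{anchor}_1,\mathrm{out}_1,\ \dots,\ \mathrm{in}_m,\mathrm{anchor}_m,\mathrm{out}_m,\ \mathrm{fast}_1,\dots,\mathrm{fast}_m .$$
The *default label* of a round is its subscript. Let $v_j\in\mathcal A^m$ list the actions at the anchors of frame $j$, and let $u_j\in\mathcal A^m$ list those at its fast rounds.

**Periods.** Period $j\in[n]$ owns the anchors of frame $j+1$ and $3m$ *free rounds*. The free rounds are the out and fast rounds of frame $j$ and the in rounds of frame $j+1$, numbered $1,\dots,3m$ in time order. No round has two owners.

The period displays a *word* $w\in\{0,\dots,m\}^{3m}$. At free round $r$, the learner sees the letter $w_r$ before acting. The label is $w_r$ if $w_r\ne0$, and the default label otherwise. Anchors and unowned rounds show their default labels.

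Each period has one *scored round* and a *score* $\sigma_j\in[0,1]$. The bit of the scored round has mean $(1+\sigma_j)/2$, and all other bits are fair. Each bit is generated from its own independent uniform variable.

**Links.** For each $i\in[m]$, period $j$ has two *links*. A link is a sequence of rounds $t_0<\dots<t_{K+1}$, where $t_0$ is $\mathrm{anchor}_i$ of frame $j$, together with a *base word* $\omega$.

| Link | $K$ | $t_1,\dots,t_K$ | $t_{K+1}$ | Base word |
|---|---|---|---|---|
| short | $m$ | free rounds $i,\dots,m+i-1$ | $\mathrm{fast}_i$ of frame $j$ | $\omega=\mathbf 0$ |
| long | $2m+1$ | free rounds $i,\dots,2m+i$ | $\mathrm{anchor}_i$ of frame $j+1$ | $\omega\sim\Lambda$ |

Consecutive rounds of a link are at most $3$ apart. The law $\Lambda$ is that of a Markov chain started from a dummy letter $\omega_0=0$. The chain repeats its letter with probability $1-\frac1{6m}$, and moves to each other letter with probability $\frac1{6m^2}$. We write $\omega^k$ for $\omega$ with the letters at $t_1,\dots,t_k$ replaced by $i$.

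> **Game 1: rules of period $j$.** All random choices are independent and are not announced.
>
> 1. With probability $1/2$, perform a **read**. The word is $\mathbf 0$, the scored round is $\mathrm{fast}_m$ of frame $j$, and $\sigma_j=g_j(u_j)$.
> 2. Otherwise, choose uniformly among all the tests below, over all links and all $k$. Draw the link's base word $\omega$, a uniform $\theta\in\mathcal A$, and $Z\sim\mathrm{Bernoulli}(\kappa^4)$.
>    - **Agreement test** ($0\le k\le K$). The word is $\omega^K$, the scored round is $t_{k+1}$, and $\sigma_j=Z\,\mathbf 1\{a_{t_k}\ne a_{t_{k+1}}\}$.
>    - **Extension test** ($0\le k<K$). The word is $\omega^{k+1}$ if $Z=1$ and $a_{t_k}=\theta$, and $\omega^k$ otherwise. The scored round is $t_{K+1}$, and $\sigma_j=\kappa\,\mathbf 1\{a_{t_{K+1}}=\theta\}$.

The extension test is well defined because $\omega^k$ and $\omega^{k+1}$ agree before round $t_{k+1}$. There are $m(2m+1)+m(4m+3)\le10m^2$ tests.

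**Theorem 3.1.** *Let $n\ge\max\{A^m,6\}$ and $\lambda=\kappa^5/(5760\,Am^6)$. The expected loss of any learner in this game exceeds that of $\pi_{v^\star}$ by at least*
$$\frac\lambda4\left(\frac{c_0A^{m/3}n^{2/3}}{\ln n}-3\right).$$

We first isolate a single period (Section 3.1), and compare what the learner sees there with a reference law (Section 3.2). We then show that the tests charge for inconsistency under that law (Section 3.3). A reduction to switching costs finishes the proof (Section 3.4).

### 3.1 Notation and Basic Results

Fix a period $j$. Condition on the learner's random seed, on $(v^\star,g_1,\dots,g_n)$, and on all randomness of the game that does not belong to period $j$. This conditioning stays in force through Lemma 3.6.

The *view* of the period is $(w,z)$, where $w$ is the displayed word and $z\in\{0,1\}^{4m}$ lists the bits of the rounds it owns. Feeding a view to the learner and to the other periods determines every action. We may therefore write $a_t(w,z)$. This function is causal: it depends only on letters at rounds up to $t$ and on bits at rounds before $t$.

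**Observation 3.2.** *For any quantity determined by the period's choices in Game 1 and the actions up to and including its scored round, we may take $z$ to be uniform and independent of those choices.*

Indeed, every bit of the period seen before that last action is an independent fair coin.

**Observation 3.3.** *Every strategy $\pi_v$ has expected score $0$ in an agreement test and $\kappa/A$ in an extension test.*

In an agreement test, all of $t_0,\dots,t_{K+1}$ have label $i$. In an extension test, $t_{K+1}$ has label $i$, and $\theta$ is independent of $v(i)$. We call the learner's expected score minus this baseline its *excess* in the test.

### 3.2 Properties of the random words

The learner might try to change its answers only when the view looks unusual. The next two lemmas rule this out, by showing that no view is much more likely in the game than under the reference law.

**Lemma 3.4.** *For every link, every $0\le k\le K$ and every word $w$,*
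$$\Pr(\omega^k=w)\le72m^4\Lambda(w).$$

*Proof.* The number $\Lambda(w)$ is a product of $3m$ transition probabilities, each at least $1/(6m^2)$. The product of any set of factors that correspond to repeated letters is at least $(1-\frac1{6m})^{3m}\ge\frac12$.

For a short link, $\omega^k$ is a fixed word with at most two changes of letter, counting from $\omega_0=0$. Hence $\Lambda(\omega^k)\ge1/(72m^4)$.

For a long link, the case $k=0$ is trivial. Otherwise let $I$ be the overwritten interval. We may assume that $w$ equals $i$ on $I$. The event $\omega^k=w$ requires $\omega$ to agree with $w$ outside $I$. By the Markov property, its probability is at most the product of those factors of $\Lambda(w)$ that involve no position of $I$. The remaining factors are at most two boundary transitions and some repeats. Their product is at least $1/(72m^4)$. ∎

Let $\mathbb Q$ be the law under which $w\sim\Lambda$ and $z$ is uniform and independent of $w$. Let $\mathbb Q_0$ be the law under which $w=\mathbf 0$ and $z$ is uniform.

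**Lemma 3.5.** *Every set $E$ of views has $\Pr(E)\le288m^4\,\mathbb Q(E)$.*

*Proof.* Given the choices in Game 1, the displayed word is one of at most two words of the form $\omega^k$. This includes the word $\mathbf 0$ of a read, which is $\omega^0$ for a short link. All bits but one are fair, so any particular view has conditional probability at most $2\cdot2^{-4m}$. Averaging over $\omega$ with Lemma 3.4 gives
$$\Pr(w,z)\le2\cdot72m^4\Lambda(w)\cdot2\cdot2^{-4m}. \qquad ∎$$

### 3.3 Properties of the tests

**Lemma 3.6.** *The excesses of all the tests of one link sum to at least*
$$\frac{\kappa^5}{A}\Pr\big(a_{t_0}(\omega,z)\ne a_{t_{K+1}}(\omega,z)\big),$$
*where $\omega$ is the link's base word and $z$ is uniform and independent of it.*

*Proof.* By Observation 3.2, we can fix $\omega$ and $z$ and average at the end. Define
$$x_k=a_{t_k}(\omega^K,z)\quad(0\le k\le K+1),\qquad y_k=a_{t_{K+1}}(\omega^k,z)\quad(0\le k\le K).$$
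Then $y_K=x_{K+1}$. By causality, $x_k=a_{t_k}(\omega^l,z)$ whenever $k\le l\le K$. In particular $x_0=a_{t_0}(\omega,z)$, so we must bound the sum from below by $\frac{\kappa^5}A\mathbf 1\{x_0\ne y_0\}$.

Let $V=\sum_{k=0}^K\mathbf 1\{x_k\ne x_{k+1}\}$. The agreement tests have total excess $\kappa^4V$.

In extension test $k$, the action at $t_k$ is $x_k$. The action at $t_{K+1}$ is $y_{k+1}$ if $Z=1$ and $\theta=x_k$, and it is $y_k$ otherwise. Averaging over $\theta$ and $Z$, the expected score is
$$\frac\kappa A+\frac{\kappa^5}A\big(\mathbf 1\{y_{k+1}=x_k\}-\mathbf 1\{y_k=x_k\}\big).$$
Put $h_k=\mathbf 1\{y_k=x_k\}$. We have
$$\mathbf 1\{y_{k+1}=x_k\}\ge h_{k+1}-\mathbf 1\{x_k\ne x_{k+1}\},\qquad h_K=1-\mathbf 1\{x_K\ne x_{K+1}\}.$$
Summing over $0\le k<K$, the extension tests have total excess at least $\frac{\kappa^5}A(1-h_0-V)$. Since $\kappa^4\ge\kappa^5/A$, the agreement tests cancel the term in $V$. ∎

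Define the inconsistency of period $j$ by
$$D_j=\mathbf 1\{v_j\ne v_{j+1}\}+2\cdot\mathbf 1\{\text{period }j\text{ is a read and }u_j\ne v_j\}.$$

**Corollary 3.7.** *The tests of period $j$ contribute at least $\lambda\,\mathbb E D_j$ to the difference between the expected scores of the learner and of $\pi_{v^\star}$.*

*Proof.* Work under the conditioning of Section 3.1. All tests have the same probability, which is at least $1/(20m^2)$. Sum Lemma 3.6 over the $2m$ links and take a union bound over coordinates. The contribution is at least
$$\frac{\kappa^5}{20Am^2}\big(\mathbb Q(v_j\ne v_{j+1})+\mathbb Q_0(u_j\ne v_j)\big).$$
By Lemma 3.5, the first probability is at least $\Pr(v_j\ne v_{j+1})/(288m^4)$. By Observation 3.2, the second equals $2\Pr(\text{read},\,u_j\ne v_j)$. Now average over the conditioning. ∎

### 3.4 Proof of Theorem 3.1

Let $R_j$ be the indicator that period $j$ is a read, and set
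$$G=\mathbb E\sum_jR_j\delta_j\mathbf 1\{u_j\ne v^\star\},\qquad D=\mathbb E\sum_jD_j .$$
The reads contribute exactly $G$ to the difference in expected scores. The difference in expected losses is half the difference in expected scores. By Corollary 3.7, it is at least
$$\tfrac12(G+\lambda D)\ge\tfrac\lambda2(G+D). \tag{3.1}$$

We now build a player for Fact 2.3 that simulates the game. Fix any arm $X_0$. At the last round of frame $j\le n$, the player pulls $X_j=u_j$ if $R_j=1$, and $X_j=X_{j-1}$ otherwise. The simulation needs $g_j$ only at $u_j$ and only in reads, so bandit feedback suffices.

Let $J=\sum_{j=1}^n\mathbf 1\{X_j\ne X_{j-1}\}$. Suppose that two consecutive reads $j<j'$ have $u_j\ne u_{j'}$. Then $u_j\ne v_j$, or $u_{j'}\ne v_{j'}$, or $v_l\ne v_{l+1}$ for some $j\le l<j'$. Allowing one more switch at the first read gives $\mathbb EJ\le1+D$.

The fair coin $R_j$ is independent of $(X_{j-1},v^\star,\delta_j)$, because period $j$ owns no round before frame $j$. Hence
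$$\begin{aligned}
\mathbb E\big[(1-R_j)\delta_j\mathbf 1\{X_j\ne v^\star\}\big]
&=\mathbb E\big[R_j\delta_j\mathbf 1\{X_{j-1}\ne v^\star\}\big]\\
&\le\mathbb E\big[R_j\delta_j\mathbf 1\{X_j\ne v^\star\}\big]+\Pr(X_j\ne X_{j-1}).
\end{aligned}$$
The expectation in Fact 2.3 is therefore at most
$$(2G+\mathbb EJ)+1+\mathbb EJ\le2(G+D)+3.$$
Combining this with Fact 2.3 and (3.1) proves the theorem. ∎

## 4 Application to Online MDPs

We now realize the game with uniformly mixing kernels and choose its parameters.

**Theorem 4.1.** *Let $T\ge T_0$ and $A\le N\le e^T$. There are a state space of size at most $2(A+1)^2\log_AN$, a class of at most $N$ deterministic policies, and a fixed known loss function, such that every learner has*
$$\mathrm{Regret}\ge c\,\Phi(T,N)/\ln^9T$$
*on some sequence of hidden kernels satisfying (2.1).*

**Lemma 4.2.** *Suppose that $n\ge\max\{(A/\gamma^3)^m,6\}$ and $4m(n+1)\le T$. On a space of $2m(A+1)^2$ states with a fixed loss function, there is a random sequence of kernels satisfying (2.1) for which the bound of Theorem 3.1 holds for every learner.*

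*Proof.* A state consists of a label, a bit and two masked registers. The loss is the bit, and the policies $\pi_v$ look only at the label. The bit stored in $s_{t+1}$ is the game's bit for round $t$. All scored rounds come before round $T$, so all scored bits are charged. After the last frame, labels equal $1$ and bits are fair.

*Registers.* Each register holds an action or a blank, and we identify these values with $\mathbb Z_{A+1}$. Period $j$ uses register $j\bmod2$. The state $s_t$ shows the pair of registers plus a mask $r_t\in\mathbb Z_{A+1}^2$. The initial state has label $1$, bit $0$, blank registers and $r_1=0$. Later masks are independent and uniform.

The adversary draws in advance the masks, the instance of Fact 2.3, all choices in Game 1 except $Z$, and one auxiliary coin per test. The kernel $P_t$ subtracts $r_t$, applies the rules below, and adds $r_{t+1}$. A register becomes blank unless a rule writes to it. An *attempt* is a step that is carried out only if a fresh coin, tossed by the kernel, succeeds.

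*Tests.* Here attempts succeed with probability $\kappa$. Let $d=t_{k+1}-t_k\le3$. On leaving round $t_k$, the kernel attempts to store the action. In each of the next $d-1$ transitions, it attempts to keep the register's content. At round $t_{k+1}$ the register thus holds $a_{t_k}$ with probability $\kappa^d$, and is otherwise blank.

- In an extension test, the auxiliary coin succeeds with probability $\kappa^{4-d}$. The transition into $t_{k+1}$ takes the label from $\omega^{k+1}$ if that coin succeeded and the new register value is $\theta$. Otherwise it takes the label from $\omega^k$. On leaving $t_{K+1}$, the kernel attempts to set the bit to $1$ if the action is $\theta$. In all other cases the bit is fair.
- In an agreement test, the auxiliary coin succeeds with probability $\kappa^{3-d}$. On leaving $t_{k+1}$, the kernel attempts to set the bit to $1$ if that coin succeeded and the register holds an action different from the current one. In all other cases the bit is fair.

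Both rules reproduce Game 1, with $Z\sim\mathrm{Bernoulli}(\kappa^4)$ given by a product of coins.

*Reads.* Here attempts succeed with probability $\gamma$. Call $\mathrm{fast}_i$ *matched* if its action is $v^\star(i)$ and either $i=1$ or the register is not blank. On leaving a matched $\mathrm{fast}_i$ with $i<m$, the kernel attempts to write a non-blank value. On leaving a matched $\mathrm{fast}_m$, it attempts to draw the bit with mean
$$\tfrac12\big(1+b_j-\delta_j\gamma^{-m}\big).$$
This lies in $[0,1]$, because $\delta_j\le(A^m/n)^{1/3}\le\gamma^m$. In all other cases the bit of $\mathrm{fast}_m$ has mean $(1+b_j)/2$. All $m$ coins succeed with probability $\gamma^m$, so averaging over them gives mean $(1+g_j(u_j))/2$, as required.

*Mixing.* The transitions at which a period may make an attempt are fixed in advance, and we toss its coin there regardless of the state and action. Each period tosses at most one coin per transition. Period $j$ is active only from $\mathrm{anchor}_1$ of frame $j$ to $\mathrm{anchor}_m$ of frame $j+1$. So at most two periods are active at once, they use different registers, and only one is active at a fast round.

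All coins of a transition therefore fail with probability at least $\min\{(1-\kappa)^2,1-\gamma\}=1-\gamma$. When they do, the law of the next state does not depend on the current state or action. This proves (2.1).

*Information.* Each new mask is independent of the past and of the value it hides, and the unmasked dynamics do not use the masks. The masked registers are thus independent uniform variables, which a learner in the game can generate by itself. Every learner for the MDP is then a learner for the game with the same expected excess loss over $\pi_{v^\star}$. ∎

*Proof of Theorem 4.1.* Let $m(T)$ be the largest $m$ with $8m(A/\gamma^3)^m\le T$. For $T\ge T_0$ we have $1\le m(T)\le\log_2T$. For $1\le m\le m(T)$, take $n=\lfloor T/(4m)\rfloor-1\ge T/(8m)$. If $T_0$ is large enough, Lemma 4.2 applies and gives
$$\mathbb E\,\mathrm{Regret}\ge c\,A^{m/3}T^{2/3}/\ln^8T \tag{4.1}$$
against the $A^m$ policies $\pi_v$. Here the expectation is over the kernels, so some sequence attains the bound.

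If $N<A^{m(T)}$, take $m=\lfloor\log_AN\rfloor$. Then $A^m>N/A$, and (4.1) proves the claim.

Otherwise, set
$$r=\min\left\{\left\lfloor\frac{\log_AN}{m(T)}\right\rfloor,\left\lfloor\frac T{T_0}\right\rfloor\right\},\qquad T'=\lfloor T/r\rfloor,\qquad m'=m(T').$$
Then $r\ge1$ and $T'\ge T_0$. Also $r\ge c\ln N/\ln T$, since $\ln N\le T$.

Run $r$ independent copies of the construction in succession, on disjoint state spaces, each with parameters $T'$ and $m'$. The last transition of a copy leads to the initial state of the next, and leftover rounds have fair bits. The product policy class has $A^{rm'}\le N$ members. The number of states is $2rm'(A+1)^2\le2(A+1)^2\log_AN$.

Earlier copies are independent of the current one, so the bounds (4.1) add. By the maximality of $m'$, we have $(A/\gamma^3)^{m'}\ge cT'/\ln T$. Since $A/\gamma^3=A^{(\zeta+3)/\zeta}$, this gives $A^{m'/3}\ge c(T'/\ln T)^{\alpha-2/3}$. The total regret is at least
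$$\frac{c\,r\,(T/r)^\alpha}{(\ln T)^{8+\alpha-2/3}}\ge\frac{c\,T^\alpha(\ln N)^{1-\alpha}}{\ln^9T}. \qquad ∎$$

## 5 Learning with revealed transitions

In this section $P_t$ is revealed after round $t$, while only the incurred loss is observed. At round $t$ the learner can compute the law $\mu_t^\pi$ of $(s_t^\pi,a_t^\pi)$. For a distribution $p$ on $\Pi$, let
$$\mu^p_t=\sum_\pi p(\pi)\mu_t^\pi,\qquad \phi_t^p(a\mid s)\propto\mu_t^p(s,a),$$
with $\phi_t^p$ uniform at states of zero mass. By linearity, following $\phi^p$ from the state marginal of $\mu_t^p$ produces the laws $\mu^p_t,\mu^p_{t+1},\dots$ [5].

Our algorithm postpones each update by one epoch, so that the weights are fixed before the recent randomness on which the state depends. Such deliberate delays are used in [15] and by Gradu, Hallman and Hazan [7]. The offset $\beta$ in the estimator is the implicit exploration of [11].

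> **Algorithm 1: delayed weights over trajectory laws.**
>
> Set $H=\lceil\tau\ln(2T)\rceil$, $\eta=\sqrt{\ln N/(13HSAT)}$ and $\beta=2\eta H$. For each epoch $e$ of $H$ rounds (the last may be shorter):
>
> 1. Set $p_e\propto\exp(-\eta\sum_{j\le e-2}\hat g_j)$ and follow $\phi^{p_e}$.
> 2. Let $\mathcal F_e$ be the history up to the first state of epoch $e-1$, which is trivial for $e\le2$. For each $t$ in epoch $e$, compute the law $q_t$ of $(s_t,a_t)$ given $\mathcal F_e$.
> 3. Set $\displaystyle\hat g_e(\pi)=\sum_{t\in e}\frac{\mu_t^\pi(s_t,a_t)\,\ell_t(s_t,a_t)}{q_t(s_t,a_t)+\beta}$.

Step 2 is possible because $p_{e-1}$ and $p_e$ are $\mathcal F_e$-measurable and the past kernels are known.

**Theorem 5.1.** *For $N\ge2$, Algorithm 1 has $\mathrm{Regret}\le8\sqrt{HSAT\ln N}$.*

*Proof.* We may assume $\ln N/\eta\le T$, since otherwise the bound exceeds $T$. Then $2\gamma^H\le1/T\le\beta$.

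Put $\hat g_0=0$, $W_1=1$ and $W_{e+1}=\langle p_e,\exp(-\eta\hat g_{e-1})\rangle$. Since $0\le\eta\hat g_e\le\frac12$, we have $W_e\in[\frac12,1]$ and, pointwise,
$$(1-\eta\hat g_{e-1})\,p_e\le p_{e+1}\le p_e/W_{e+1}\le2p_e. \tag{5.1}$$

For $e\ge2$, mixing shows that the law of the first state of epoch $e$, given $\mathcal F_e$, is within $2\gamma^H$ in $\ell_1$ of the corresponding state marginal of $\mu^{p_{e-1}}$. By (5.1), that marginal dominates $W_e$ times the marginal of $\mu^{p_e}$. Following $\phi^{p_e}$ preserves this domination and does not increase the error. So for $t$ in epoch $e$, the law $q_t$ is within $\beta$ in $\ell_1$ of a distribution that dominates $W_e\mu_t^{p_e}$. For $e=1$ this holds with no error. Consequently,
$$q_t+\beta\ge\tfrac12\mu_t^{p_e},\qquad\langle q_t,\ell_t\rangle\le\langle\mu_t^{p_e},\ell_t\rangle+(1-W_e)+\beta. \tag{5.2}$$

The estimator satisfies
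$$\begin{aligned}
\mathbb E[\hat g_e(\pi)\mid\mathcal F_e]&\le\sum_{t\in e}f_t(\pi),\\
\mathbb E[\langle p_e,\hat g_e\rangle\mid\mathcal F_e]&\ge\sum_{t\in e}\big(\langle\mu_t^{p_e},\ell_t\rangle-2\beta SA\big),\\
\mathbb E[\langle p_e,\hat g_e^2\rangle\mid\mathcal F_e]&\le H\sum_{t\in e}\sum_{s,a}\frac{\mu_t^{p_e}(s,a)}{q_t(s,a)+\beta}\le\sum_{t\in e}2HSA.
\end{aligned}\tag{5.3}$$
The second and third lines use the first part of (5.2). The third also uses Cauchy–Schwarz and $(\mu_t^\pi)^2\le\mu_t^\pi$.

We have $W_1=W_2=1$. For $e\ge3$, (5.1) and (5.3) give
$$\mathbb E(1-W_e)\le\eta\,\mathbb E\langle p_{e-1},\hat g_{e-2}\rangle\le2\eta\,\mathbb E\langle p_{e-2},\hat g_{e-2}\rangle\le2\eta H=\beta.$$
The learner's expected loss is therefore at most $\mathbb E\sum_e\langle p_e,\hat g_e\rangle+2\beta SAT+2\beta T$.

The undelayed weights for $\hat g_e$ are $p_{e+1}$. By (5.1),
$$\langle p_e-p_{e+1},\hat g_e\rangle\le\eta\langle p_e,\hat g_{e-1}\hat g_e\rangle\le\tfrac\eta2\langle p_e,\hat g_{e-1}^2+\hat g_e^2\rangle.$$
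Fact 2.2 and $p_{e+1}\le2p_e$ now yield
$$\sum_e\big(\langle p_e,\hat g_e\rangle-\hat g_e(\pi)\big)\le\frac{\ln N}\eta+\frac{5\eta}2\sum_e\langle p_e,\hat g_e^2\rangle.$$
Taking expectations and applying (5.3) gives $\mathrm{Regret}\le\ln N/\eta+13\eta HSAT$. The choice of $\eta$ completes the proof. ∎

## 6 Learning with hidden transitions

We return to the model in which the learner sees only its own states and losses, and match Theorem 4.1.

> **Algorithm 2: exponential weights with random bursts.**
>
> Given $m\le L$ and $\eta$, for each of the $n=\lfloor T/L\rfloor$ epochs $e$ of $L$ rounds:
>
> 1. Draw $\pi_e$ from $p_e\propto\exp(-\eta\sum_{j<e}\hat g_j)$. Draw $t_e$ uniformly from the last $L-m+1$ rounds of the epoch.
> 2. Take uniformly random actions in rounds $t_e-m+1,\dots,t_e$, and follow $\pi_e$ in the other rounds.
> 3. Set $\hat g_e(\pi)=\ell_{t_e}(s_{t_e},a_{t_e})\prod_{t=t_e-m+1}^{t_e}A\,\pi(a_t\mid s_t)$.
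>
> Act arbitrarily in any leftover rounds.

**Theorem 6.1.** *For $T\ge2$ and $2\le N\le e^T$, there is an algorithm with $\mathrm{Regret}\le C\,\Phi(T,N)\sqrt{\ln T}$.*

*Proof.* Let $\bar f_e(\pi)$ be the average of $f_t(\pi)$ over epoch $e$. Condition on $t_e$ and on the history up to the first state of the burst. The mean of $\hat g_e(\pi)$ is then the expected loss at round $t_e$ of following $\pi$ from that state. By Fact 2.1, it is within $\gamma^{m-1}$ of $f_{t_e}(\pi)$.

Given only the history before the epoch, the mean of $\hat g_e(\pi)$ is therefore within $\gamma^{m-1}+m/L$ of $\bar f_e(\pi)$. This mean is at most $1$, and $0\le\hat g_e\le A^m$, so the second moment is at most $A^m$.

Apply Fact 2.1 before and after the burst. Given $\pi_e$, the learner's expected loss in the epoch is at most $L\bar f_e(\pi_e)+m+2/(1-\gamma)$. Fact 2.2 with $\eta=\sqrt{2\ln N/(nA^m)}$ now gives
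$$\mathrm{Regret}\le\sqrt{2LTA^m\ln N}+2T\gamma^{m-1}+\frac TL\Big(3m+\frac2{1-\gamma}\Big)+L .$$
This also holds when $L>T$. Choose
$$\varepsilon=(\ln N/T)^{1/(\zeta+3)},\qquad m=1+\lceil\tau\ln(1/\varepsilon)\rceil,\qquad L=\lceil m/\varepsilon\rceil.$$
Then $A^m\le A^2\varepsilon^{-\zeta}$, so the first term is at most $2A\sqrt m\,\varepsilon T$. The next two terms are at most $C\varepsilon T$. So is the last, because $L\le C/\varepsilon^2$ and $\varepsilon^3T\ge\ln2$. Since $\varepsilon T=T^\alpha(\ln N)^{1-\alpha}$ and $m\le C\ln T$, we obtain the second expression in $\Phi$.

The first expression in $\Phi$ can be the smaller one only if $N\le T$. In that case we use mini-batching [2]. Omit the bursts, and let $\hat g_e(\pi)$ be the average loss in the epoch times $\mathbf 1\{\pi=\pi_e\}/p_e(\pi)$. Its bias is at most $1/((1-\gamma)L)$, and $\mathbb E\langle p_e,\hat g_e^2\rangle\le N$. The same argument, with $\eta=\sqrt{2\ln N/(nN)}$, gives
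$$\mathrm{Regret}\le\sqrt{2LTN\ln N}+\frac{3T}{(1-\gamma)L}+L.$$
Take $L=\lceil(T/N)^{1/3}\rceil$. ∎

**Corollary 6.2.** *Let $\Pi$ consist of all deterministic policies on $S$ states, where $T\ge T_0$ and $C\ln T\le S\le T$. With hidden transitions, the minimax regret is $\widetilde\Theta(T^\alpha S^{1-\alpha})$.*

*Proof.* For the upper bound, use Theorem 6.1 with $\ln N=S\ln A$, or the trivial bound $T$ if $S\ln A>T$.

For the lower bound, apply Theorem 4.1 with $N=A^{\lfloor S/(2(A+1)^2)\rfloor}$. For large enough $C$ this lies in $[T,e^T]$, so the second expression in $\Phi$ is the smaller one. Add unreachable copies of a state until there are $S$ states. Enlarging the class to all deterministic policies can only increase the regret. ∎

## 7 Conclusions and Open Questions

For uniformly mixing MDPs with adversarial transitions, the optimal exponent of $T$ in a bound polynomial in the number of states depends on whether the kernels are revealed. It is $1/2$ if they are, and $1-1/(3+\tau\ln A)$ if they are not. In both cases, the feedback on the losses does not affect the exponent.

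We have not optimized the logarithmic factors, or the dependence of the constants on $A$ and $\tau$. The exact rate against all policies when $S\ll\ln T$ remains open. Our algorithms enumerate $\Pi$, so it is also natural to ask which structured classes admit the same guarantees efficiently.
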